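\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{The Exact Extent of Identifiability of Gaussian Chain Graphs\\ with Equal Error Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Andersson-Madigan-Perlman chain graphs, and how many, can generate the same Gaussian distribution with equal error variances. Under faithfulness, two Markov equivalent graphs can do so if and only if no node has strictly nested parent sets in them. This is an equivalence relation, it is generated by a single graph operation, and each of its classes is realized in full by one distribution. This shows exactly where the identifiability theorem of \citet{Pena2018a} holds for all faithful parameter values and where it fails. Without faithfulness, we also characterize the graphs that are always identifiable. Moreover, we prove that the graphs generating a distribution over $n$ variables satisfy $\sum_G \binom{n-1}{c(G)-1}^{-1}\le 1$, where $c(G)$ is the number of chain components. This inequality is sharp for every number of components, and the case $c(G)=n$ contains the theorem of \citet{PetersBuhlmann2014}.
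\end{abstract}

\section{PRELIMINARIES}

We work with centered Gaussian distributions over $X=\{X_1,\ldots,X_n\}$ that have a positive definite covariance matrix. In graphical statements, we write $j$ for $X_j$. A chain graph (CG) is a simple graph made of arrows ($\ra$) and lines ($-$) with no semidirected cycle, i.e. no cycle that has an arrow and whose arrows all point the same way around it. We let $Pa_G(j)=\{k : k\ra j\}$ and $Ne_G(j)=\{k : k-j\}$ be the parents and the neighbors of $j$ in $G$. The components of $G$ are the maximal sets connected by lines, and $c(G)$ is their number. They have a topological order, in which all the arrows point forward. Hence, a node adjacent to both ends of a line is a parent of both or of neither.

We read CGs in the sense of \citet{Andersson2001} (AMP), using the separation criterion of \citet[Theorem 2]{Pena2016}. A route is a walk in which nodes and edges may repeat. A passage of a route through a node $z$ is a triplex passage if it has the form $\ra z\la$, $\ra z\,-$ or $-\,z\la$. A route between two nodes outside $C\subseteq X$ is $C$-open if its triplex passages are exactly its passages through $C$. Two sets are separated given $C$ if no $C$-open route joins them. A distribution is Markovian with respect to $G$ if every separation is a conditional independence, and faithful to $G$ if the converse holds as well. A triplex of $G$ is a three-node path with non-adjacent ends and a triplex passage in the middle. Two CGs are Markov equivalent if and only if they agree in adjacencies and triplexes \citep[Theorem 5]{Andersson2001}, and also if and only if they agree in separations \citep[Lemma 1]{Pena2018a}.

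\begin{lemma}\label{lem:line}
If two Markov equivalent CGs $G$ and $H$ both contain the line $j-k$, then $Pa_G(j)\setminus Pa_H(j)=Pa_G(k)\setminus Pa_H(k)$.
\end{lemma}

\begin{proof}
Let $y\in Pa_G(j)\setminus Pa_H(j)$. The path $y,j,k$ has a triplex passage in $G$ but not in $H$, so $y$ and $k$ are adjacent. Then, in either graph, $y$ is a parent of $k$ exactly when it is a parent of $j$. The other inclusion is symmetric.
\end{proof}

Table \ref{tab:swap} defines an operation that we call a swap. The swap is \emph{feasible} if $B\neq\emptyset$, every node in $B$ has a neighbor in $T\setminus B$ in $G$, and $G'$ is a CG with the same triplexes as $G$. Only the nodes $b\in B$ change parents, according to
\begin{equation}\label{eq:swap}
Pa_{G'}(b)=(Pa_G(b)\setminus P)\cup(Ne_G(b)\setminus B).
\end{equation}
In a feasible swap, each of them loses at least one parent and gains at least one.

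\begin{table}[ht]
\caption{Algorithm for performing a swap.}\label{tab:swap}
\begin{center}
\begin{tabular}{|rl|}
\hline
& {\bf Input}: A CG $G$ and two distinct components $P$ and $T$ of it.\\
& {\bf Output}: A graph $G'$.\\
1 & Let $B$ be the set of nodes in $T$ that have a parent in $P$\\
2 & Turn every arrow from $P$ to $B$ into a line\\
3 & Turn every line between $T\setminus B$ and $B$ into an arrow pointing to $B$\\
4 & Return the resulting graph $G'$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{IDENTIFIABILITY}

A structural equation model (SEM) over a CG $G$ consists of the equations
\begin{equation}\label{eq:sem}
X_j=\sum_{k\in Pa_G(j)}\beta_{jk}X_k+N_j,\qquad N\sim\mathcal N(0,\Sigma),
\end{equation}
where $(\Sigma^{-1})_{jk}=0$ for $j\ne k$ unless $j-k$ is in $G$. Errors in different components are therefore independent, and $N_j$ is independent of the parents of $j$. These SEMs generate exactly the Gaussian distributions that are Markovian with respect to $G$ (\citealp{Andersson2001}; see also \citealp[Section 2]{DrtonEichler2006}).

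We say that $G$ \emph{represents} $p$ if $p$ is generated by such a SEM in which every edge has a non-zero parameter and all the errors have the same variance $\sigma^2$. In that case,
\begin{equation}\label{eq:sigma}
\var(X_j\mid Pa_G(j))=\sigma^2=\min_k\var(X_k)\quad\text{for all } j,
\end{equation}
so $\sigma^2$ is determined by $p$. The representation is \emph{faithful} if $p$ is faithful to $G$. Faithfulness itself forces the edge parameters to be non-zero, because two nodes of a CG can be separated exactly when they are not adjacent.

\citet{PetersBuhlmann2014} prove that at most one directed acyclic graph (DAG) represents $p$. \citet[Theorem 1]{Pena2018a} extends this statement to CGs under faithfulness, and it reappears in \citet[Theorem 12]{Pena2018b}. Later work gives sufficient conditions of other kinds. \citet{WangBhattacharyya2022} assume that the components are known or satisfy certain determinant inequalities, and \citet{Zhao2023} obtain local identifiability from a sparse plus low rank decomposition.\footnote{For DAGs whose error variances are equal within given groups, \citet{WuDrton2023} characterize when two graphs define the same set of distributions. Our question is instead when two graphs have some distribution in common.}

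However, faithfulness is not enough for uniqueness. Let $X_1$, $X_3$ and $E$ be independent with variances $1$, $1$ and $3/4$, and let $X_2=(X_1+X_3)/2+E$. The only independence is the marginal one between $X_1$ and $X_3$, and $\var(X_2\mid X_1)=\var(X_2\mid X_3)=1$. Thus,
\[
1\ra 2-3\qquad\text{and}\qquad 1-2\la 3
\]
are both faithful representations.\footnote{The proof in \citet{Pena2018a} reduces the problem to two graphs that differ by one merging of components, since splits and mergings connect every Markov equivalence class \citep{SonntagPena2015}. The intermediate graphs need not have equal error variances, though. Here, the intermediate graph is $1\ra2\la3$, with variances $1,3/4,1$. That paper justifies faithfulness by drawing the parameters at random. Our example does not contradict a reading of its theorem as a claim about almost all parameter values.} This raises the question of which sets of CGs can represent one distribution.

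Call two CGs $G$ and $H$ \emph{compatible} if they are Markov equivalent and there is no node $j$ such that one of $Pa_G(j)$ and $Pa_H(j)$ strictly contains the other. Our first three lemmas relate compatibility to swaps. The two after them construct a distribution shared by compatible graphs.

\begin{lemma}\label{lem:reversal}
Compatible CGs $G$ and $H$ never orient an edge in opposite directions. Hence, $Pa_G(j)\setminus Pa_H(j)\subseteq Ne_H(j)$ for all $j$.
\end{lemma}

\begin{proof}
Otherwise, choose an edge that is $a\ra b$ in $G$ and $a\la b$ in $H$, with $b$ as early as possible in a topological order of $H$. As $a\in Pa_G(b)\setminus Pa_H(b)$, compatibility gives some $d\in Pa_H(b)\setminus Pa_G(b)$. The choice of $b$ rules out $b\ra d$ in $G$. So $G$ contains $a\ra b-d$ while $H$ contains $a\la b\la d$, which forces $a$ and $d$ to be adjacent. To avoid semidirected cycles, their edge must be $a\ra d$ in $G$ and $a\la d$ in $H$. This contradicts the choice of $b$.
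\end{proof}

\begin{lemma}\label{lem:preserve}
If $G$ is compatible with $H$, and $H'$ results from a feasible swap in $H$, then $G$ is compatible with $H'$.
\end{lemma}

\begin{proof}
Let $P$ and $B$ be as in Table \ref{tab:swap}. The graphs $G$ and $H'$ are Markov equivalent, so the claim can only fail if $Pa_G(b)$ and $Pa_{H'}(b)$ are strictly nested for some $b\in B$. Assume so, and let $L=Pa_H(b)\cap P$.

Suppose that some $x\in L$ is not in $Pa_G(b)$. Then, the line $x-b$ is in $G$ by Lemma \ref{lem:reversal}, and it is also in $H'$. Applying Lemma \ref{lem:line} to $G$ and $H'$ in both orders shows that $Pa_G(x)$ and $Pa_{H'}(x)=Pa_H(x)$ are strictly nested, a contradiction.

Thus, $L\subseteq Pa_G(b)$. Since $L$ is non-empty and disjoint from $Pa_{H'}(b)$, the nesting must be $Pa_{H'}(b)\subsetneq Pa_G(b)$. By Equation \ref{eq:swap}, $Pa_G(b)\supseteq L\cup Pa_{H'}(b)\supsetneq Pa_H(b)$, which is again a contradiction.
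\end{proof}

\begin{lemma}\label{lem:connect}
If $G$ and $H$ are compatible, then a sequence of feasible swaps transforms $G$ into $H$.
\end{lemma}

\begin{proof}
Call a node \emph{settled} if it has the same parents in $G$ and $H$. An edge between settled nodes is the same in both graphs. By compatibility and Lemma \ref{lem:reversal}, an unsettled node has a parent in $G$ that is its neighbor in $H$, and a parent in $H$ that is its neighbor in $G$. Assuming $G\ne H$, we find a feasible swap such that the nodes $b\in B$ are unsettled and $Pa_{G'}(b)=Pa_H(b)$. Then, $G'$ is compatible with $H$ and has fewer unsettled nodes, so the lemma follows by induction.

\emph{Choice of the swap.} Fix topological orders of $G$ and $H$. Let $T$ be the first component of $G$ with an unsettled node, and let $U$ be the last component of $H$ that meets $T$. Some line in $T$ is an arrow in $H$, so $T\not\subseteq U$. Hence, $G$ has a line between $T\setminus U$ and some $b_0\in T\cap U$. In $H$, this edge points to $b_0$, so $b_0$ is unsettled. Therefore, some parent of $b_0$ in $G$ lies in $U$. Let $P$ be the component of $G$ containing this parent. As $P$ precedes $T$, its nodes are settled and thus $P\subseteq U$.

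Let $B$ and $G'$ be given by Table \ref{tab:swap}, and note that $b_0\in B$. By Lemma \ref{lem:reversal}, no node of $B$ comes before $U$ in $H$, so $B\subseteq U$. The arrows from $P$ to $B$ are then lines in $H$, and every $b\in B$ is unsettled. We claim that
\begin{equation}\label{eq:diff}
Pa_G(b)\setminus Pa_H(b)=Pa_G(b)\cap P,\qquad Pa_H(b)\setminus Pa_G(b)=Ne_G(b)\setminus B.
\end{equation}
Fix $x\in Pa_G(b)\cap P$. In the first equality, we have just shown $\supseteq$. If $y\ne x$ belongs to its left side, then $G$ contains $x\ra b\la y$ and $H$ contains $x-b-y$. So $x$ and $y$ are adjacent, by a line in $H$. Both are settled because they precede $T$, and hence $y\in P$. In the second equality, a node on the left side is in $Ne_G(b)$ and outside $U\supseteq B$. Conversely, let $y\in Ne_G(b)\setminus B$. By the choice of $U$, the graph $H$ contains $y\ra b$ or $y-b$. In the latter case, Lemma \ref{lem:line} gives $x\in Pa_G(y)$, contradicting $y\notin B$. This proves Equation \ref{eq:diff}. It follows that $Pa_{G'}(b)=Pa_H(b)$ and, since $b$ is unsettled, that $Ne_G(b)\setminus B\neq\emptyset$.

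\emph{$G'$ is a CG.} Suppose that arrows of $G$ lead from $P$ to $T$ through one or more intermediate components, the last arrow being $q\ra s$ with $s\in T$. All the nodes in $P$ and in the intermediate components are settled, so $q$ comes after $U$ in $H$. By Lemma \ref{lem:reversal}, so does $s$, which contradicts the choice of $U$. Therefore, $G$ has a topological order in which $P$ immediately precedes $T$. Replace $P,T$ in it by $T\setminus B,\,P\cup B$. No edge joins $P$ to $T\setminus B$, so the lines of $G'$ stay within the parts and its arrows point forward.

\emph{$G'$ has the triplexes of $G$.} Consider a path $y,z,y'$ with non-adjacent ends that contains a modified edge. First, let $z\in B$. If $G$ contains $z\ra y$ or $z\ra y'$, then so does $G'$, and the path is a triplex in neither. Otherwise, neither edge is an arrow out of $z$ in $G'$, nor in $H$ by Lemma \ref{lem:reversal} and the choice of $U$. Since $Pa_{G'}(z)=Pa_H(z)$, the path is the same in $G'$ and $H$. So it is a triplex in $G'$ exactly when it is one in $G$.

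Now, let $z\notin B$ and, say, let the edge to $y'\in B$ be modified. The path can only be a triplex in $G$ or $G'$ if $y\in Pa_G(z)$. This cannot happen. If $z\in T\setminus B$, then $G$ would have the triplex $y\ra z-y'$ while $H$ has $z\ra y'$. If $z\in P$, then $z$ is settled and $H$ would have that triplex while $G$ has $z\ra y'$.
\end{proof}

The next lemma is a walk expansion in the tradition of \citet{Wright1921} and \citet{Malioutov2006}. See \citet{Pena2018b} for a path expansion of marginal covariances in CGs. We include a proof because we need the signs that arise from conditioning.

\begin{lemma}\label{lem:routes}
Consider a SEM $X=\Gamma X+E$ over a CG, where $\cov(E)=(I-W)^{-1}$ and $W$ has zero diagonal. Give weight $\Gamma_{jk}$ to the arrow $k\ra j$ and weight $W_{jk}$ to the line $j-k$. If the weights are small enough then, for distinct $a,b\notin C$,
\[
\cov(X_a,X_b\mid C)=\sum_{\rho}(-1)^{\tau(\rho)}\omega(\rho).
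\]
Here, $\rho$ ranges over the $C$-open routes from $a$ to $b$, $\tau(\rho)$ is the number of triplex passages of $\rho$, and $\omega(\rho)$ is the product of the weights along $\rho$.
\end{lemma}

\begin{proof}
Let $J$ consist of the columns of $I-\Gamma$ outside $C$. The conditional covariance matrix is $(J^\top(I-W)J)^{-1}$, which is the upper left block of the inverse of
\[
M=\begin{pmatrix}0&0&J^\top\\0&I-W&-I\\J&-I&0\end{pmatrix}.
\]
Call the three groups of coordinates tail, line and head. The nodes in $C$ have no tail coordinate. Write $M=M_0-A$, where $M_0$ is the value of $M$ at zero weights. The symmetric matrix $A$ has the entry $\Gamma_{jk}$ between the head of $j$ and the tail of $k$, the entry $W_{jk}$ between their line coordinates, and zeros elsewhere. The matrix $M_0$ is block diagonal with one block per node, and the inverses of these blocks are
\[
\begin{pmatrix}1&1&1\\1&1&0\\1&0&0\end{pmatrix}\text{ for } j\notin C,\qquad
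\begin{pmatrix}0&-1\\-1&-1\end{pmatrix}\text{ for } j\in C.
\]
Now expand $M^{-1}=\sum_{\ell\ge0}M_0^{-1}(AM_0^{-1})^\ell$. The entry of the $\ell$-th term between the tails of $a$ and $b$ is a sum over the routes with $\ell$ edges. Each edge contributes its weight and each endpoint contributes $1$. A non-triplex passage outside $C$ contributes $1$, a triplex passage in $C$ contributes $-1$, and any other passage contributes $0$.
\end{proof}

\begin{lemma}\label{lem:realize}
For every non-empty family $\mathcal G$ of pairwise compatible CGs, there is a distribution of which every member of $\mathcal G$ is a faithful representation.
\end{lemma}

\begin{proof}
Let $F$ have the adjacencies of the members, with an arrow wherever some member has that arrow and with lines elsewhere. This is well defined by Lemma \ref{lem:reversal}. A semidirected cycle in $F$ would be one in any member that has one of its arrows, so $F$ is a CG. A passage through $z$ is a triplex passage when it has an arrow into $z$ and no arrow out of $z$. Hence, a triplex of $F$ is a triplex of some member, and a triplex of all the members is a triplex of $F$. So $F$ is Markov equivalent to the members.

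Let $\mathcal D_j=\{Pa_F(j)\setminus Pa_G(j):G\in\mathcal G\}$. By compatibility, either $\mathcal D_j=\{\emptyset\}$ or all its sets are non-empty. In each non-empty $D\in\mathcal D_j$, pick a node $x_D$ with $Pa_F(x_D)\cap D=\emptyset$. This node belongs to no other set in $\mathcal D_j$. Indeed, suppose that $D$ comes from $G$ and that $x_D\in D'\ne D$, where $D'$ comes from $H$. Then, the line $x_D-j$ is in both $G$ and $H$. Compatibility gives some $z\in Pa_H(j)\setminus Pa_G(j)\subseteq D$, and Lemma \ref{lem:line} gives $z\in Pa_H(x_D)\subseteq Pa_F(x_D)$, a contradiction.

We now define a SEM over $F$ as in Lemma \ref{lem:routes}. Fix numbers $u_j>0$ for the nodes and $w_e>0$ for the lines, and let $t>0$ be small. The line $e$ gets weight $tw_e$, and the arrow $k\ra j$ gets weight $tu_jg_{jk}$. We set $g_{jk}=1$ unless $k=x_D$ for some $D\in\mathcal D_j$. We choose the remaining values along a topological order of $F$, so that
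\begin{equation}\label{eq:balance}
\var\Big(\sum_{k\in D}g_{jk}X_k\;\Big|\;Pa_F(j)\setminus D\Big)=n\quad\text{for every non-empty } D\in\mathcal D_j.
\end{equation}
By the previous paragraph, this is a quadratic equation in the single unknown $g=g_{jx_D}$. Its coefficients depend only on the covariance matrix of the earlier components, which by induction tends to the identity as $t\to0$. The limiting equation is $g^2+|D|-1=n$. For small $t$, we can thus take a real root that tends to $\sqrt{n+1-|D|}$. In particular, every $g_{jk}$ has a positive limit that does not depend on $u$ or $w$.

The error $E_j$ is independent of $Pa_F(j)$. So, for $G\in\mathcal G$, the variance $\var(X_j\mid Pa_G(j))$ equals $\var(E_j)$ if $\mathcal D_j=\{\emptyset\}$, and it equals $\var(E_j)+nt^2u_j^2$ otherwise by Equation \ref{eq:balance}. In either case, it is a number $v_j$ that does not depend on $G$.

Next, we choose $u$, $w$ and $t$ to obtain faithfulness. For Gaussian distributions, it suffices to consider two single nodes $a$ and $b$ given a set $C$. If they are separated, then they are conditionally independent by Lemma \ref{lem:routes}. Otherwise, let $\ell$ be the length of a shortest $C$-open route between them. The same lemma gives
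\[
\cov(X_a,X_b\mid C)=t^\ell\,(q_{abC}(u,w)+o(1))\quad\text{as } t\to0,
\]
where each $C$-open route $\rho$ of length $\ell$ contributes to the polynomial $q_{abC}$ a positive constant times
\[
(-1)^{\tau(\rho)}\prod_j u_j^{h_j}\prod_e w_e^{m_e}.
\]
Here, $h_j$ counts the uses of arrows with head $j$, and $m_e$ counts the uses of the line $e$. Every passage through $C$ takes up two edge ends, neither of which is a tail. Therefore,
\[
2\tau(\rho)=\sum_{j\in C}h_j+\sum_e m_e\,|e\cap C|.
\]
So the monomial determines the sign, nothing cancels, and $q_{abC}\ne0$. Choose positive $u$ and $w$ at which none of these finitely many polynomials vanishes, and then choose $t$ small. The distribution is faithful to $F$, and thus to every $G\in\mathcal G$.

Finally, divide each $X_j$ by $\sqrt{v_j}$, which preserves faithfulness. For each $G\in\mathcal G$, the resulting distribution is generated by a SEM over $G$ with non-zero edge parameters, and its error variances are $\var(X_j\mid Pa_G(j))=1$.
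\end{proof}

\begin{theorem}\label{the:main}
The following statements about two CGs $G$ and $H$ are equivalent.
\begin{itemize}
\item[(i)] $G$ and $H$ are faithful representations of a common distribution.
\item[(ii)] $G$ and $H$ are compatible.
\item[(iii)] A possibly empty sequence of feasible swaps transforms $G$ into $H$.
\end{itemize}
Moreover, these statements define an equivalence relation, and each of its classes is exactly the set of faithful representations of some distribution.
\end{theorem}

\begin{proof}
Assume (i). The graphs have the same separations, so they are Markov equivalent. If $Pa_G(j)\subsetneq Pa_H(j)$, then the SEM over $H$ gives
\[
\var(X_j\mid Pa_G(j))=\sigma^2+\var\Big(\sum_{k\in Pa_H(j)}\beta_{jk}X_k\;\Big|\;Pa_G(j)\Big)>\sigma^2,
\]
contradicting Equation \ref{eq:sigma}. By symmetry, (ii) holds. Lemma \ref{lem:realize} gives the converse. Lemmas \ref{lem:preserve} and \ref{lem:connect} show that (ii) and (iii) are equivalent. The relation is reflexive and symmetric by (ii), and transitive by (iii). Lemma \ref{lem:realize} applied to a class yields a distribution that every member represents faithfully. No other CG does, because (i) implies (ii).
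\end{proof}

This is a transformational characterization in the spirit of the one by \citet{Chickering1995} for Markov equivalent DAGs. It yields an identifiability test that runs in polynomial time, since there are fewer than $n^2$ swaps to try.

\begin{corollary}\label{cor:faithful}
A CG $G$ is the only faithful representation of every distribution that it represents faithfully if and only if $G$ has no feasible swap. In any case, two faithful representations of a distribution never orient an edge in opposite directions, and they have the same number of components.
\end{corollary}

\begin{proof}
By Theorem \ref{the:main} and Lemma \ref{lem:reversal}, it only remains to show that a feasible swap preserves the number of components. Clearly, $P\cup B$ is a component of $G'$. By Lemma \ref{lem:line} and Equation \ref{eq:swap}, two nodes of $B$ joined by a line have the same neighbors in $T\setminus B$ in $G$. Any two of these neighbors are adjacent, as otherwise the swap would create a triplex. So every route of lines between two nodes of $T\setminus B$ can be shortened to avoid $B$, and $T\setminus B$ is also a component of $G'$.
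\end{proof}

Discarding a null set of parameters does not remove the statistical effect of these classes. Consider a class with $m$ members and any estimator based on a sample of fixed size. Under the distribution in Theorem \ref{the:main}, some member is returned with probability at most $1/m$. By continuity, for every $\epsilon>0$, that member is recovered with probability below $1/m+\epsilon$ on a non-empty open set of its parameters.

\section{GREEDY SEARCH}

We now drop faithfulness, so that two representations of $p$ may even differ in their adjacencies. We study them through a greedy search by smallest conditional variance. This principle is due to \citet{Chen2019} and \citet{GhoshalHonorio2018} for DAGs, and \citet{WangBhattacharyya2022} use it to order known components. When the components are unknown, the search has real choices to make, and these account for all the representations.

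Given an ordered partition of $X$, regress each variable on the parts that precede its own. Residuals in different parts are independent. Hence, the non-zero regression coefficients and the non-zero off-diagonal entries of the residual concentration matrix define a CG, which we call the CG of the partition. It represents $p$ if the residual variances are equal. Conversely, every representation is the CG of the partition into its own components, taken in any topological order.

A set is \emph{closed} in $G$ if it contains the parents and neighbors of its nodes. The \emph{past} of $j$ is the smallest closed set containing $Pa_G(j)$. For $S\subsetneq X$, call $j\notin S$ \emph{ready} if it minimizes $\var(X_j\mid S)$ over the nodes outside $S$. Link two ready nodes if their covariance given $S$ is non-zero, and call the resulting connected classes \emph{blocks}. Ready nodes and blocks depend only on $p$ and $S$.

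\begin{lemma}\label{lem:ready}
Let $G$ represent $p$, and let $S\ne X$ be closed in $G$. A node $j\notin S$ is ready if and only if $Pa_G(j)\subseteq S$. Every block lies within a component of $G$. Some component $T$ consists of ready nodes only, and for every such component, $T$ is a block and $S\cup T$ is closed.
\end{lemma}

\begin{proof}
The union of $S$ and the past of $j$ is closed and misses the component of $j$. Its variables are functions of their own errors, and so they are independent of $N_j$. Thus,
\[
\var(X_j\mid S)=\sigma^2+\var\Big(\sum_{k\in Pa_G(j)}\beta_{jk}X_k\;\Big|\;S\Big).
\]
The last term vanishes exactly when $Pa_G(j)\subseteq S$, which holds throughout the first component outside $S$ in a topological order. This identifies the ready nodes. For ready $j$ and $k$, we have $\cov(X_j,X_k\mid S)=\Sigma_{jk}$, which is zero across components. Finally, a component $T$ of ready nodes cannot split into several blocks. Otherwise, $\Sigma_{TT}$ and its inverse would be block diagonal, whereas $T$ is connected by lines.
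\end{proof}

\begin{theorem}\label{the:global}
A CG $G$ is the only representation of every distribution that it represents if and only if the two ends of every line in $G$ have the same past.
\end{theorem}

\begin{proof}
Assume the condition, and let $G$ and $H$ represent $p$. Let $S\ne X$ be closed in both. By Lemma \ref{lem:ready}, some component $U$ of $H$ is a block, and it lies within a component $T$ of $G$. The past in $G$ of a node of $U$ is contained in $S$. By the condition, this holds for every node of $T$. So $T$ is a block, $T=U$, and $S\cup T$ is closed in both graphs. Starting from $S=\emptyset$, we find that $G$ and $H$ are the CG of the same ordered partition.

Conversely, let $T$ be a component whose nodes do not all have the same past. Let $V$ be the union of their pasts, and pick $k\in T$ whose past is not $V$. Let $P$ be the last component, in a topological order, that lies in $V$ but not in the past of $k$. No arrow goes from $P$ into $V$, so $R=V\setminus P$ is closed. Let $B$ be the set of nodes in $T$ with a parent in $P$. Then, $k\notin B$. Also, $B\ne\emptyset$, since otherwise $R$ would contain all the pasts.

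Let $\Sigma$ be the correlation matrix of $(I-\epsilon A)^{-1}$, where $A$ is the adjacency matrix of the lines and $\epsilon>0$ is small. Its entries within a component are positive, so $\var(N_j\mid N_{T\setminus B})<1$ for $j\in B$. Choose any non-zero arrow coefficients and, for each $j\in B$, rescale those on the arrows from $P$ to $j$ so that
\[
\var\Big(\sum_{l\in Pa_G(j)\cap P}\beta_{jl}N_l\Big)+\var(N_j\mid N_{T\setminus B})=1.
\]
Then, $G$ represents the resulting distribution with $\sigma^2=1$. Consider the partition that lists the components in $R$ in topological order, then $T\setminus B$, then $P\cup B$, and then the other components in topological order. The parents of $P$ and of $T\setminus B$ lie in $R$. So conditioning on $R\cup(T\setminus B)$ amounts to conditioning on $N_R$ and $N_{T\setminus B}$, and the residual variance of $j\in B$ is the left side of the last display. Every other node has its own error as residual. Hence, the CG of this partition is a representation. It differs from $G$, because it splits $T$.
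\end{proof}

The condition holds for DAGs and, more generally, whenever the nodes in each component have the same parents. These graphs are thus identifiable among all CGs, for all non-zero edge parameters and with unknown components. In contrast, $1\ra2-3\la4$ fails the condition but has no feasible swap, so faithfulness makes a difference for it.

Finally, we bound the number of representations. We do so by running the search in Table \ref{tab:search} with every possible permutation, which adapts the counting argument of \citet{Lubell1966} for Sperner's theorem.

\begin{table}[ht]
\caption{Algorithm for greedy search with tickets.}\label{tab:search}
\begin{center}
\begin{tabular}{|rl|}
\hline
& {\bf Input}: A distribution $p$ and a permutation $\pi$ of $1,\ldots,n-1$.\\
& {\bf Output}: A CG.\\
1 & Set $S=\emptyset$, and form the queue of tickets $\pi_1,\ldots,\pi_{n-1},n$\\
2 & While $S\ne X$\\
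3 & \hspace{0.3cm} Give the next ticket to each ready node that has none, by increasing node index\\
4 & \hspace{0.3cm} Label each block with the ticket most recently given to one of its nodes\\
5 & \hspace{0.3cm} Add the block with the smallest label to $S$\\
6 & Return the CG of the ordered partition formed by the added blocks\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{the:count}
Let $p$ be a Gaussian distribution over $n$ variables.
\begin{itemize}
\item[(i)] The representations $G$ of $p$ satisfy
\[
\sum_G\binom{n-1}{c(G)-1}^{-1}\le1.
\]
For all $1\le c\le n$, some $p$ has exactly $\binom{n-1}{c-1}$ representations, each with $c$ components. In particular, the largest possible number of representations is $\binom{n-1}{\lfloor(n-1)/2\rfloor}$.
\item[(ii)] If $p$ has a faithful representation with $c$ components, then it has at most $c!$ faithful representations. For every $c$, this is attained with $n=c(c+1)/2$.
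\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a representation $G$ with $c$ components. In a run of the algorithm, call a node \emph{closing} if it is the last in its component of $G$ to receive a ticket. Every run has $c$ closing nodes, including the $n$-th recipient. Call $\pi$ \emph{good} if the other $c-1$ closing nodes receive the tickets $1,\ldots,c-1$.

The $i$-th recipient, and whether it is closing, is determined by $\pi_1,\ldots,\pi_{i-1}$. Therefore, an ordering of $\{1,\ldots,c-1\}$ and an ordering of $\{c,\ldots,n-1\}$ can be interleaved into a good permutation in exactly one way: draw from the first when the recipient is closing and from the second otherwise. So there are $(c-1)!\,(n-c)!$ good permutations.

We show by induction that, for a good $\pi$, every added block is a component of $G$ and $S$ stays closed. If this has held so far, then Lemma \ref{lem:ready} implies that ready nodes have stayed ready until entering $S$. So, after line 3, the ticket holders outside $S$ are exactly the ready nodes. If all $n$ tickets have been given out, then every block is a component. Otherwise, a block that is a component is labeled by the ticket of its closing node, which is at most $c-1$. Any other block lies in a component that still has a node without a ticket. It thus has no closing node, and its label is at least $c$. By Lemma \ref{lem:ready}, a block of the first kind exists, so line 5 adds a component and $S$ stays closed.

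Hence, every good permutation returns $G$. Since each permutation returns only one graph,
\[
\sum_G(c(G)-1)!\,(n-c(G))!\le(n-1)!,
\]
which is the claimed inequality.

For sharpness, let $X_1,\ldots,X_{n-1}$ be independent with unit variance, and let $X_n=n^{-1/2}\sum_{j<n}X_j+E$, where $E$ is independent of them and has variance $c/n$. For every set $S$ of $c-1$ nodes other than $n$, we have $\var(X_n\mid S)=(n-c)/n+c/n=1$. So the CG of the partition $S,\,X\setminus S$ is a representation, in which the parent set of $n$ is $S$. Its components are the singletons in $S$ and the set $X\setminus S$, because the residual of $X_n$ is correlated with every other variable in that set. These $\binom{n-1}{c-1}$ graphs give equality, so there are no others.

(ii) By Corollary \ref{cor:faithful}, every faithful representation $G$ has $c$ components. Let $S$ be a closed union of $i<c$ of them. Two ready nodes in the same component are joined by a route of lines, which is $S$-open. By faithfulness, they are in the same block. So there are at most $c-i$ blocks, and at least one is a component. If line 5 instead picks a block uniformly at random, then the algorithm returns $G$ with probability at least $1/c!$. These events are disjoint for different $G$, which proves the bound.

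For sharpness, take nodes $a_1,\ldots,a_c$ and a node $b_{\{i,k\}}$ for each pair of distinct indices. For each linear order of the indices, form the CG with $a_i\ra b_{\{i,k\}}-a_k$ whenever $i$ precedes $k$. These $c!$ graphs are distinct and have $c$ components each. In all of them, the triplexes are the paths $a_i,b_{\{i,k\}},a_k$, each $a_i$ has no parent, and each $b_{\{i,k\}}$ has one. So they are pairwise compatible, and Lemma \ref{lem:realize} applies.
\end{proof}

A DAG contributes $1$ to the sum in Theorem \ref{the:count}, which leaves no room for another representation. The proof also shows that the search is an optimal way of guessing the true graph from $p$. With a uniformly random $\pi$, it uses polynomially many arithmetic operations and returns any given representation with $c$ components with probability at least $\binom{n-1}{c-1}^{-1}$. It does so for all $c$ at once, without being told $c$. By the sharpness example, no procedure can guarantee more, even if it knows $c$ and has unlimited time.

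One extremal question remains open, namely the largest size of a class in Theorem \ref{the:main} as a function of $n$ alone. It is at most $\binom{n-1}{\lfloor(n-1)/2\rfloor}$. It is at least $4^{\lfloor n/5\rfloor}$, as shown by disjoint copies of a five-node star whose center has three parents and one neighbor. So the ambiguity can be exponential even under faithfulness, but we do not know the exact rate.

\end{document}
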